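# A remotest projection algorithm for separable constraints, with applications to equilibrium problems and greedy Haar and Fourier expansions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotone projection algorithms obtain norm convergence by storing every half-space they generate. We show that one sufficiently deep cut per step, with nothing stored, is enough for consistent convex constraints acting on distinct components of a suitable decomposition. This applies to every unconditional decomposition of a closed subspace of $L^q$, $1<q\le 2$, and to the Haar basis of $L^q[0,1]$, $1<q<\infty$. The same conclusion holds for consistent systems of linear equations with unimodular coefficient functions. By duality, the $X$-greedy algorithm converges in $L^p$, $1<p<\infty$, for the Haar system and for the complex trigonometric system. This answers two questions of Temlyakov; the Haar case with $p<2$ is due to Livshits. For $2\le p<\infty$, the algorithm converges for every unconditional basis.

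*Keywords:* Generalized projection, remotest set control, equilibrium problem, $X$-greedy algorithm, Haar system.

*2020 MSC:* 47J25, 41A65, 46B15.

## 1. Introduction and Preliminaries

In what follows, $E$ is a reflexive, strictly convex and smooth real Banach space. Both $E$ and $E^*$ are assumed to have the Kadec–Klee property (KKP), so that $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Every closed subspace of $L^q(\mu)$, $1<q<\infty$, is such a space. Complex $L^q$ is regarded as a real space with the pairing $\langle x,g\rangle=\operatorname{Re}\int x\bar g\,d\mu$. The exponents $p$ and $q$ are always conjugate.

Let $J:E\to E^*$ be the normalized duality mapping, which is a bijection, and put
$$\phi(u,x)=\|u\|^2+\|x\|^2-2\langle u,Jx\rangle .$$
Then
$$(\|u\|-\|x\|)^2\le\phi(u,x)\le(\|u\|+\|x\|)^2, \tag{1.1}$$
$$\phi(z,x)=\phi(z,u)+\phi(u,x)+2\langle z-u,Ju-Jx\rangle . \tag{1.2}$$
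For a nonempty closed convex set $D$, Alber's generalized projection $\Pi_Dx$ is the minimizer of $\phi(\cdot,x)$ on $D$. By [1], it is the unique $u\in D$ with
$$\langle z-u,Ju-Jx\rangle\ge0,\quad\forall z\in D. \tag{1.3}$$

Given closed convex sets $C_i\subset E$, indexed by an arbitrary set $\Lambda$, we seek a point of $F=\bigcap_{i\in\Lambda}C_i$. Systems of equilibrium problems have this form. Suppose that $G:E\times E\to\mathbb R$ satisfies

- (R-1) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (R-2) $G(x,y)+G(y,x)\le0$;
- (R-3) $G(x,\cdot)$ is convex and lower semicontinuous;
- (R-4) $G(x,x)=0$.

Then $Sol(G)=\{x:G(x,y)\ge0\ \forall y\}$ is closed and convex and equals $\{x:G(y,x)\le0\ \forall y\}$. Moreover, for $r>0$ and $x\in E$ there is a unique point $u=S_rx$ with
$$rG(u,y)+\langle y-u,Ju-Jx\rangle\ge0,\quad\forall y\in E; \tag{1.4}$$
see [3], [13].

Zhang and Cho [17] study arbitrary families of equilibrium and fixed point problems in this class of spaces, using a version of the shrinking projection method [12]. At each step their algorithm computes one half-space for every $i\in\Lambda$, and then projects onto the intersection of all half-spaces found so far. Since every index is inspected anyway, it is natural to ask when one may use a single deep half-space and discard the rest.

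**Definition 1.1.** A sequence $\{x_n\}_{n\ge0}$ is *remote* for $\{C_i\}$ if there are $\tau\in(0,1]$ and indices $i_n\in\Lambda$ such that, for all $n$,
$$\langle z-x_{n+1},Jx_{n+1}-Jx_n\rangle\ge0,\quad\forall z\in C_{i_n}, \tag{1.5}$$
$$\phi(x_{n+1},x_n)\ge\tau\sup_{i\in\Lambda}\phi(\Pi_{C_i}x_n,x_n). \tag{1.6}$$

Condition (1.5) holds if $x_{n+1}=\Pi_Dx_n$ for any closed convex $D\supset C_{i_n}$, such as one of the half-spaces just mentioned. Condition (1.6) requires the cut to be deep enough. The choice $D=C_{i_n}$, $\tau=1$ is Bregman's remotest set control [5].

In Hilbert spaces, remotest projections converge in norm for hyperplanes (Jones [9]) and for symmetric convex sets (Borodin and Kopecká [4]). They may fail to do so for two general convex sets (Hundal [8]), so some structure is necessary.

In $L^q$, even the simplest systems of equations lead to known open questions. A *dictionary* $\mathcal D\subset L^p$ is a set of unit vectors with dense span. The *weak $X$-greedy algorithm* with parameter $\tau\in(0,1]$ starts from $f_0\in L^p$ and sets $f_{n+1}=f_n-c_ng_n$. Here $g_n\in\mathcal D$, the scalar $c_n$ minimizes $\|f_n-cg_n\|$, and
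$$\|f_n\|-\|f_{n+1}\|\ge\tau\Big(\|f_n\|-\inf_{c,\ g\in\mathcal D}\|f_n-cg\|\Big). \tag{1.7}$$
The case $\tau=1$ is the *$X$-greedy algorithm*. We shall see that $\{J^{-1}f_n\}$ is a remote sequence.

Temlyakov asked whether $f_n\to0$ for the Haar system and for the trigonometric system; see [14] and the open problems in [16, Chapter V]. The Haar question is also Problem 1.1 of Dilworth, Odell, Schlumprecht and Zsák [6], who proved finite termination for finite initial segments of the system. Livshits [11] treated the Haar system for $1<p<2$, with nearly optimal rates. Ganichev and Kalton [7] proved convergence in $L^p$ for the dual greedy algorithm, which has a different selection rule.

We prove a strong convergence theorem for remote sequences under the following structural assumptions, and a second one for certain linear systems. Together they answer both questions, with the trigonometric system taken to be $\{e^{ikt}\}$ over the complex field.

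**Definition 1.2.** An *unconditional decomposition* of $E$ is a family $\{P_i\}_{i\in\Lambda}$ of bounded linear projections such that $P_iP_j=0$ for $i\ne j$, $\bigcap_i\ker P_i=\{0\}$, and
$$K:=\sup\Big\{\Big\|\sum_{i\in S}\pm P_i\Big\|:S\subset\Lambda\text{ finite, all signs}\Big\}<\infty .$$
The family $\{C_i\}$ is *separable* with respect to $\{P_i\}$ if $C_i+\ker P_i=C_i$ for every $i$. The decomposition is *$\phi$-stable* if for every $\varepsilon>0$ there is $\eta>0$ such that
$$\Big\|\sum_{i\in S}P_i(u_i-x)\Big\|\le\varepsilon$$
whenever $\|x\|=1$, $S$ is finite and nonempty, and $\phi(u_i,x)\le\eta/|S|$ for all $i\in S$.

Separability means that membership in $C_i$ depends only on $P_ix$. The iteration does not decouple, because $\Pi_{C_i}$ generally changes the other components too.

Three lemmas are needed. For a remote sequence, write
$$y_{(n,i)}=\Pi_{C_i}x_n,\quad \delta_n=\sup_i\phi(y_{(n,i)},x_n),\quad d_n=\phi(x_{n+1},x_n),\quad h_n=Jx_{n+1}-Jx_n .$$
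The use of the two Kadec–Klee properties in the first lemma follows [17].

**Lemma 1.3.** *Let $F\ne\emptyset$ and let $\{x_n\}$ be remote.*

1. *For $z\in F$, the sequence $\{\phi(z,x_n)\}$ is nonincreasing. Also $\{x_n\}$ is bounded, $\sum d_n<\infty$ and $\sum\delta_n<\infty$.*
2. *Let $w\in F$. If $x_n\rightharpoonup w$ and $\limsup\langle x_n-w,Jx_n\rangle\le0$ along one subsequence, then the whole sequence converges strongly to $w$.*
3. *If every $C_i$ is affine and $x_n\to w\in F$, then $w=\Pi_Fx_0$.*

*Proof.* By (1.2) and (1.5), $\phi(z,x_{n+1})+d_n\le\phi(z,x_n)$ for $z\in F$. Together with (1.1) and (1.6), this gives (1).

For (2), note that
$$\phi(w,x_n)=\|w\|^2-\|x_n\|^2+2\langle x_n-w,Jx_n\rangle .$$
By weak lower semicontinuity of the norm, this tends to zero along the subsequence. By (1), it tends to zero along the whole sequence. Hence $\|x_n\|\to\|w\|$ and $\langle w,Jx_n\rangle\to\|w\|^2$. Smoothness shows that every weak cluster point of $\{Jx_n\}$ is $Jw$, and the KKP of $E^*$ gives $Jx_n\to Jw$. Therefore $\langle x_n,Jw\rangle\to\|w\|^2$. Strict convexity now gives $x_n\rightharpoonup w$, and the KKP of $E$ gives $x_n\to w$.

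For (3), the functional $h_n$ is bounded below on the affine set $C_{i_n}$, so it is constant there. Thus $\langle z-w,Jx_n-Jx_0\rangle=0$ for $z\in F$. Since $J$ is norm-to-weak continuous, we may let $n\to\infty$ and apply (1.3). □

Below, $C$ denotes a positive constant which may change from line to line, and $A\asymp B$ means $C^{-1}B\le A\le CB$. For $1<s<\infty$ and $x,v\in L^s(\mu)$ with $v\ne0$, put
$$\Theta(x,v)=(\|x\|+\|v\|)^{2-s}\int_{\{v\neq0\}}(|x|+|v|)^{s-2}|v|^2\,d\mu ,$$
and let $\Theta(x,0)=0$. We have
$$\|v\|^2\le\Theta(x,v)\quad(s\le2),\qquad \|v\|^s\le(\|x\|+\|v\|)^{s-2}\,\Theta(x,v)\quad(s\ge2). \tag{1.8}$$
The second inequality is immediate. The first follows by applying Hölder's inequality to
$$|v|^s=\big[(|x|+|v|)^{s-2}|v|^2\big]^{s/2}(|x|+|v|)^{s(2-s)/2}.$$

The next estimate is of a familiar type. Its consequence $\phi(u,x)\asymp\phi(x,u)$ is a form of property $\Gamma$ from [7].

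**Lemma 1.4.** *In real or complex $L^s(\mu)$, $1<s<\infty$, one has $\phi(x+v,x)\asymp\Theta(x,v)$, with constants depending only on $s$.*

*Proof.* For scalars $a,b$, not both zero,
$$\int_0^1(1-t)|a+tb|^{s-2}\,dt\asymp(|a|+|b|)^{s-2}. \tag{1.9}$$
To see this, assume $|a|+|b|=1$. For $s\ge2$, the integral is a positive continuous function on a compact set. For $s<2$, it is at least $1/2$, and we use $|a+tb|\ge\big||a|-t|b|\big|$ for the upper bound. The latter quantity is at least $1/3$ if $|b|\le1/3$. If $|b|>1/3$, the integral is at most $3\int_{-1}^1|\xi|^{s-2}d\xi$.

Suppose first that $0<\|v\|\le\|x\|/2$. Put $x_t=x+tv$, $N(t)=\|x_t\|^s$ and $\beta_t=\operatorname{Re}(\overline{\operatorname{sgn}x_t}\,v)$. With integrals over $\{v\ne0\}$, let
$$A(t)=\int|x_t|^{s-2}|v|^2,\qquad B(t)=\int|x_t|^{s-2}\beta_t^2\le A(t).$$
Each function $t\mapsto|a+tb|^s$ is convex and has an absolutely continuous derivative on $[0,1]$. By Tonelli's theorem, $N'$ is absolutely continuous and $N''=s(A+(s-2)B)$ almost everywhere. The Cauchy–Schwarz inequality gives $(N')^2=\theta s^2NB$ for some $\theta=\theta(t)\in[0,1]$. Consequently,
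$$\frac{d^2}{dt^2}\|x_t\|^2=2\|x_t\|^{2-s}\big(A+(s-2)(1-\theta)B\big).$$
The last factor lies between $\min(1,s-1)A$ and $\max(1,s-1)A$, and $\|x_t\|\asymp\|x\|+\|v\|$. The assertion follows from (1.9) and Taylor's formula
$$\phi(x+v,x)=\int_0^1(1-t)\frac{d^2}{dt^2}\|x_t\|^2\,dt .$$

Suppose now that $\|v\|>\|x\|/2$. By homogeneity, let $\|v\|=1$. Hölder's inequality and (1.8) give $\Theta(x,v)\asymp1$, and (1.1) gives $\phi(x+v,x)\le25$. If $\|x\|<1/4$, then (1.1) also gives $\phi(x+v,x)\ge1/4$. Otherwise, convexity and the first case yield
$$\phi(x+v,x)\ge\phi(x+v/8,x)\asymp\Theta(x,v/8)\asymp1 .\qquad\square$$

Part (1) of the following lemma is the key estimate. It controls the square function of many perturbations of the same point, with a constant independent of their number.

**Lemma 1.5.** *Let $x,u_1,\dots,u_m\in L^q(\mu)$ satisfy $\|x\|=1$ and $\Phi:=\sum_i\phi(u_i,x)\le1$. With $C$ depending only on $q$:*

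1. *if $1<q\le2$, then $\big\|(\sum_i|u_i-x|^2)^{1/2}\big\|_q\le C\Phi^{1/2}$;*
2. *if $2\le q<\infty$, then $\|u_i-x\|\le C\phi(u_i,x)^{1/q}$ for each $i$.*

*Proof.* Put $v_i=u_i-x$. By (1.1), $\|v_i\|\le3$. Part (2) follows from Lemma 1.4 and (1.8).

Let $q\le2$ and $V=(\sum_i|v_i|^2)^{1/2}$. Since $|v_i|\le V$ and $q-2\le0$,
$$\int_{\{V\neq0\}}(|x|+V)^{q-2}V^2\le\sum_i\int_{\{v_i\neq0\}}(|x|+|v_i|)^{q-2}|v_i|^2\le\sum_i\Theta(x,v_i)\le C\Phi .$$
Applying (1.8) to $V$ gives $\|V\|^2\le C(1+\|V\|)^{2-q}\Phi$. As $\Phi\le1$, this first shows that $\|V\|\le C$, and then that $\|V\|^2\le C\Phi$. □

## 2. Main results

**Theorem 2.1.** *Let $E$ be reflexive, strictly convex and smooth, and let $E$ and $E^*$ have the KKP. Let $\{C_i\}_{i\in\Lambda}$ be closed convex sets with nonempty intersection $F$, separable with respect to a $\phi$-stable unconditional decomposition $\{P_i\}$. Then every remote sequence converges strongly to a point of $F$. If all the sets are affine, the limit is $\Pi_Fx_0$.*

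*Proof.* Suppose that $\liminf\|x_n\|=0$. By (1.1), $\|y_{(n,i)}\|\le\|x_n\|+\sqrt{\delta_n}$, so $0\in C_i$ for every $i$. Lemma 1.3(2) then gives $x_n\to0$. We may therefore assume that $\liminf\|x_n\|>0$.

Since $\sum\delta_n<\infty$, we have $\liminf n\delta_n=0$. Choose an infinite set $\mathcal N$ of positive integers along which
$$n\delta_n\to0,\qquad x_n\rightharpoonup w,\qquad Jx_n\rightharpoonup w^*$$
for some $w\in E$ and $w^*\in E^*$. All limits below are taken along $\mathcal N$. Put
$$\Lambda_n=\{i_0,\dots,i_{n-1}\},\qquad Q_n=\sum_{i\in\Lambda_n}P_i,\qquad e_n=\sum_{i\in\Lambda_n}P_i(y_{(n,i)}-x_n).$$
We have $|\Lambda_n|\le n$, and $\phi$ is homogeneous of degree two. Applying $\phi$-stability at $x_n/\|x_n\|$ gives $e_n\to0$.

First, we check that $w\in F$. For fixed $i$, $\phi$-stability with $S=\{i\}$ gives $P_i(y_{(n,i)}-x_n)\to0$. The points $x_n+P_i(y_{(n,i)}-x_n)$ lie in $C_i$ by separability and converge weakly to $w$. Hence $w\in C_i$.

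Next, we assemble the separate projections into one solution. Define
$$z_n=w+Q_n(x_n-w)+e_n .$$
Then $P_iz_n=P_iy_{(n,i)}$ for $i\in\Lambda_n$, and $P_iz_n=P_iw$ for all other $i$. Thus $z_n\in F$. The sequence $\{Q_n(x_n-w)\}$ is bounded, and its image under each $P_i$ is weakly null. Its weak cluster points therefore lie in $\bigcap_i\ker P_i=\{0\}$. It follows that $z_n\rightharpoonup w$.

Let $\ell=\lim_m\phi(w,x_m)$. For $m>n$, Lemma 1.3(1), applied to both $z_n$ and $w$, gives
$$\begin{aligned}2\langle z_n-w,Jx_n-Jx_m\rangle&=[\phi(z_n,x_m)-\phi(z_n,x_n)]+[\phi(w,x_n)-\phi(w,x_m)]\\&\le\phi(w,x_n)-\ell .\end{aligned}$$
Letting $m\to\infty$ replaces $Jx_m$ by $w^*$. Since $z_n\rightharpoonup w$, letting $n\to\infty$ yields
$$\limsup\langle z_n-w,Jx_n\rangle\le0. \tag{2.1}$$

Finally, we transfer (2.1) to $x_n$. By (1.5), $h_k$ is bounded below on $C_{i_k}=C_{i_k}+\ker P_{i_k}$. Hence it vanishes on $\ker P_{i_k}$, that is, $P_{i_k}^*h_k=h_k$. Summing over $k<n$ gives $Q_n^*(Jx_n-Jx_0)=Jx_n-Jx_0$. Therefore
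$$\langle x_n-w,Jx_n-Jx_0\rangle=\langle z_n-w-e_n,Jx_n-Jx_0\rangle .$$
Using $x_n\rightharpoonup w$, $z_n\rightharpoonup w$, $e_n\to0$ and (2.1), we obtain $\limsup\langle x_n-w,Jx_n\rangle\le0$. Parts (2) and (3) of Lemma 1.3 finish the proof. □

For $1<q\le2$, the stability assumption is automatic.

**Theorem 2.2.** *Let $E$ be a closed subspace of $L^q(\mu)$ with an unconditional decomposition $\{P_i\}$. Assume one of the following:*

- *(a) $1<q\le2$;*
- *(b) $2\le q<\infty$, and the $P_i$ are the coordinate projections of a normalized unconditional basis $\{b_i\}$ such that, for some $M$,*
$$\Big\|\sum_{i\in S}\pm b_i\Big\|\le M|S|^{1/q}\quad\text{for all finite }S\text{ and all signs}. \tag{2.2}$$

*Then $\{P_i\}$ is $\phi$-stable, so Theorem 2.1 applies to every separable family of closed convex sets with a common point. In particular, this holds for the Haar basis of $L^q[0,1]$ for all $1<q<\infty$.*

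*Proof.* The functional $\phi$ of $E$ is the restriction of that of $L^q$. Let $\|x\|=1$ and $\phi(u_i,x)\le\eta/|S|$ for $i\in S$, where $\eta\le1$. Put $v_i=u_i-x$.

In case (a), take independent random signs $\epsilon_i$. Then
$$\sum_{i\in S}P_iv_i=\mathbb E\Big[\Big(\sum_{j\in S}\epsilon_jP_j\Big)\sum_{i\in S}\epsilon_iv_i\Big].$$
Jensen's inequality and Lemma 1.5(1) give
$$\Big\|\sum_{i\in S}P_iv_i\Big\|\le K\Big(\int\mathbb E\Big|\sum_{i\in S}\epsilon_iv_i\Big|^q\Big)^{1/q}\le K\Big\|\Big(\sum_{i\in S}|v_i|^2\Big)^{1/2}\Big\|_q\le CK\eta^{1/2}.$$

In case (b), Lemma 1.5(2) gives $P_iv_i=a_ib_i$ with $|a_i|\le CK(\eta/|S|)^{1/q}$. By (2.2) and convexity, treating real and imaginary parts separately if necessary, $\|\sum_{i\in S}a_ib_i\|\le CKM\eta^{1/q}$.

The Haar basis is unconditional in $L^q[0,1]$ for $1<q<\infty$ [10, Theorem 2.c.5], so it remains to check (2.2). The normalized Haar function on a dyadic interval $I$ has modulus $|I|^{-1/q}\mathbf 1_I$. For a finite set $S$ of dyadic intervals, summing a geometric series gives
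$$\sum_{I\in S}|I|^{-1/q}\mathbf 1_I\le\frac1{1-2^{-1/q}}\max_{I\in S}|I|^{-1/q}\mathbf 1_I .$$
The $q$-th power of the maximum has integral at most $|S|$. The constant Haar function adds at most $1$ to the norm. □

The trigonometric system is not unconditional in $L^q$ for $q\ne2$. It is covered by the next theorem, which requires no linear independence.

**Theorem 2.3.** *Let $E$ be real or complex $L^q(\mu)$, $1<q<\infty$. Let $\{g_i\}_{i\in\Lambda}$ be nonzero functions in $L^p(\mu)$ such that, for some $\kappa\ge1$,*
$$|g_i|\le\kappa|g_j|\quad\text{a.e., for all }i,j\in\Lambda. \tag{2.3}$$
*Suppose that the sets $C_i=\{x:\int x\bar g_i\,d\mu=\beta_i\}$, where the $\beta_i$ are scalars, have nonempty intersection $F$. Then every remote sequence converges strongly to $\Pi_Fx_0$.*

*Proof.* By (1.5), $h_n$ is constant on $C_{i_n}$. Hence $h_n=c_ng_{i_n}$ for some scalar $c_n$. Put
$$\rho_n=\sup_i\Big|\beta_i-\int x_n\bar g_i\,d\mu\Big|\le\sup_i\|y_{(n,i)}-x_n\|\,\|g_i\| .$$
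The norms $\|g_i\|$ are bounded by (2.3). The points $x_n$ and $y_{(n,i)}$ are uniformly bounded, and $\delta_n\to0$. Lemma 1.4 and (1.8) therefore give $\rho_n\to0$. In particular, all weak cluster points of $\{x_n\}$ lie in $F$.

We claim that
$$|c_n|\rho_n\le Cd_n, \tag{2.4}$$
with $C$ depending only on $p$, $\kappa$ and $\tau$. Assume $c_n\ne0$. Let $\phi_*$ be the functional $\phi$ of $L^p$, so that $\phi_*(Jx,Ju)=\phi(u,x)$. For $u,x\in L^q$ and $h\in L^p$,
$$\phi(u,x)+\phi_*(Jx+h,Jx)-2\langle u-x,h\rangle=\|u\|^2+\|Jx+h\|^2-2\langle u,Jx+h\rangle\ge0 .$$
Take $u=y_{(n,i)}$, $x=x_n$ and $h=cg_i$, where $|c|=|c_n|$. For a suitable sign or argument of $c$, we obtain
$$2|c_n|\,\Big|\beta_i-\int x_n\bar g_i\,d\mu\Big|\le\delta_n+\phi_*(Jx_n+cg_i,Jx_n).$$
By (2.3), $|cg_i|\asymp|h_n|$ and $|Jx_n|+|cg_i|\asymp|Jx_{n+1}|+|h_n|$ almost everywhere. The same comparisons hold for the norms. Two applications of Lemma 1.4 in $L^p$ give
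$$\phi_*(Jx_n+cg_i,Jx_n)\asymp\Theta(Jx_n,cg_i)\asymp\Theta(Jx_{n+1},-h_n)\asymp\phi_*(Jx_n,Jx_{n+1})=d_n .$$
Since $\delta_n\le d_n/\tau$, this proves (2.4).

The remaining summation argument is the one used by Ganichev and Kalton [7], following Jones [9]. Put $L_n=\sum_{k\le n}|c_k|$. We have $\liminf L_n\rho_n=0$. This is clear if $\{L_n\}$ is bounded. Otherwise $\sum_{n:L_n>0}|c_n|/L_n=\infty$ by the Abel–Dini theorem, whereas $\sum|c_n|\rho_n<\infty$ by (2.4).

Choose a subsequence with $L_n\rho_n\to0$ and $x_n\rightharpoonup w\in F$. Along it,
$$|\langle x_n-w,Jx_n-Jx_0\rangle|\le\sum_{k<n}|\langle x_n-w,c_kg_{i_k}\rangle|\le L_n\rho_n\to0 .$$
Thus $\langle x_n-w,Jx_n\rangle\to0$ along the subsequence, and Lemma 1.3 applies. □

For separable equilibrium problems, the projection step can be omitted altogether when the resolvent parameters are large enough.

**Corollary 2.4.** *Let $E$ and $\{P_i\}$ be as in Theorem 2.1. For $i\in\Lambda$, let $G_i$ satisfy (R-1)–(R-4) and $G_i(x,y)=G_i(P_ix,P_iy)$, and denote its resolvent by $S^i_r$. Assume that $\bigcap_iSol(G_i)\ne\emptyset$. Fix $\tau\in(0,1)$ and $\kappa>1$, and consider*
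$$\begin{cases}x_0\in E,\qquad u_{(n,i)}=S^i_{r_{(n,i)}}x_n,\\ \phi(u_{(n,i_n)},x_n)\ge\tau\sup_i\phi(u_{(n,i)},x_n),\\ x_{n+1}=u_{(n,i_n)},\end{cases}$$
*where the parameters $r_{(n,i)}>0$ satisfy*
$$\phi(\Pi_{Sol(G_i)}x_n,x_n)\le\kappa\,\phi(u_{(n,i)},x_n). \tag{2.5}$$
*Then $\{x_n\}$ converges strongly to a common solution. For given $x_n$ and $i$, condition (2.5) holds for all sufficiently large $r_{(n,i)}$.*

*Proof.* The sets $C_i=Sol(G_i)$ are separable. For $z\in C_i$, (R-2) gives $G_i(u,z)\le0$ for every $u$, so (1.4) implies (1.5). Condition (1.6) holds with $\tau/\kappa$ in place of $\tau$. Hence Theorem 2.1 applies.

For the last assertion, fix $x$ and $i$, and put $u_r=S_r^ix$. By (1.2) and (1.4), $\phi(z,u_r)\le\phi(z,x)$ for $z\in C_i$, so $\{u_r\}$ is bounded. For each $y$,
$$G_i(y,u_r)\le r^{-1}\langle y-u_r,Ju_r-Jx\rangle\to0\quad(r\to\infty).$$
By (R-3), every weak cluster point of $u_r$ as $r\to\infty$ lies in $C_i$. Weak lower semicontinuity gives $\liminf_{r\to\infty}\phi(u_r,x)\ge\phi(\Pi_{C_i}x,x)$, which suffices. □

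We now turn to the questions on greedy approximation.

**Corollary 2.5.** *For every $f_0$ and every $\tau\in(0,1]$, each realization of the weak $X$-greedy algorithm satisfies $\|f_n\|_p\to0$ in the following cases:*

1. *$\mathcal D$ is the Haar system in $L^p[0,1]$, $1<p<\infty$;*
2. *$\mathcal D$ is any normalized unconditional basis of $L^p(\mu)$, $2\le p<\infty$;*
3. *$\mu$ is a probability measure, $1<p<\infty$, and $\mathcal D$ is any dictionary of functions of modulus one. This includes the Walsh system and, with complex scalars, the system $\{e^{ik\cdot t}\}_{k\in\mathbb Z^d}$ on $\mathbb T^d$.*

*Proof.* We use the duality between best approximation and generalized projection; compare [2]. Let $E=L^q$ and $C_g=\{x:\int x\bar g\,d\mu=0\}$ for $g\in\mathcal D$. These sets have intersection $\{0\}$.

Let $f=Jx$, let $c$ minimize $\|f-cg\|$, and put $u=J^{-1}(f-cg)$. Optimality of $c$ gives $u\in C_g$. Since $Jx-Ju=cg$ vanishes on $C_g$, (1.3) gives $u=\Pi_{C_g}x$. Also $\langle u,Jx\rangle=\|u\|^2$, and hence
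$$\phi(\Pi_{C_g}x,x)=\|f\|^2-\min_c\|f-cg\|^2 .$$
For $x_n=J^{-1}f_n$, condition (1.7) therefore implies
$$d_n=\|f_n\|^2-\|f_{n+1}\|^2\ge\frac\tau2\,\delta_n . \tag{2.6}$$
Thus $\{x_n\}$ is remote.

In cases (1) and (2), the sets $C_g$ are the kernels of the coordinate projections of the biorthogonal basis of $L^q$, so Theorem 2.2 applies. In case (3), Theorem 2.3 applies. In each case $\|f_n\|=\|x_n\|\to0$. □

Lemma 1.5 also gives a rate. Let $\sigma_m(f)$ be the error of best approximation of $f$ by linear combinations of at most $m$ elements of $\mathcal D$, with $\sigma_0(f)=\|f\|$. Coefficient estimates such as (b) below are used by Temlyakov [15] for the Chebyshev greedy algorithm.

**Theorem 2.6.** *Let $\mathcal D=\{g_i\}$ be a dictionary in $L^p(\mu)$. Suppose that one of the following holds, with a fixed $M$, for all finite sums $h=\sum_{i\in S}a_ig_i$:*

- *(a) $2\le p<\infty$ and $\big\|(\sum_{i\in S}|a_ig_i|^2)^{1/2}\big\|_p\le M\|h\|_p$;*
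- *(b) $1<p\le2$ and $\sum_{i\in S}|a_i|\le M|S|^{1/q}\|h\|_p$.*

*Then there is $\gamma=\gamma(p,M,\tau)>0$ such that the weak $X$-greedy algorithm satisfies*
$$\|f_n\|\le2\max_{0\le m<n}\Big(\frac{m+1}{n}\Big)^{\gamma}\sigma_m(f_0),\quad n\ge1. \tag{2.7}$$
*In particular, $f_n\to0$. For $0<\alpha\le\gamma$, one has $\|f_n\|=O(n^{-\alpha})$ if and only if $\sigma_n(f_0)=O(n^{-\alpha})$.*

*Proof.* Suppose that $n\ge1$ and $\|f_n\|>2\sigma_n(f_0)$. By scaling, assume $\|f_n\|=1$. Choose an $n$-term sum $P$ with $\|f_0-P\|\le1/2$. Then
$$h=f_n-f_0+P=\sum_{i\in S}a_ig_i,\qquad|S|\le2n,\qquad\|h\|\le3/2 .$$
Use the notation of the preceding proof. Since $y_{(n,i)}$ annihilates every multiple of $g_i$,
$$\frac12\le\langle x_n,h\rangle=\sum_{i\in S}\langle x_n-y_{(n,i)},a_ig_i\rangle .$$
Assume that $2n\delta_n\le1$. In case (a), the Cauchy–Schwarz and Hölder inequalities and Lemma 1.5(1) bound the last sum by $CM(n\delta_n)^{1/2}$. In case (b), Lemma 1.5(2) bounds it by $CM(n\delta_n)^{1/q}$. So, whether or not $2n\delta_n\le1$, we have $n\delta_n\ge c$ for some $c=c(p,M)\in(0,1/2]$.

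Put $\gamma=\tau c/4$. Then (2.6) gives
$$\|f_{n+1}\|\le\Big(1-\frac\gamma n\Big)\|f_n\|\le\Big(\frac n{n+1}\Big)^\gamma\|f_n\| .$$
If instead $\|f_n\|\le2\sigma_n(f_0)$, then $\|f_{n+1}\|\le2\sigma_n(f_0)$. In both cases,
$$(n+1)^\gamma\|f_{n+1}\|\le\max\big\{n^\gamma\|f_n\|,\ 2(n+1)^\gamma\sigma_n(f_0)\big\}.$$
Since $\|f_1\|\le\sigma_0(f_0)$, induction proves (2.7). The remaining assertions follow from $\sigma_n(f_0)\to0$ and $\sigma_n(f_0)\le\|f_n\|$. □

**Remark 2.7.** For $p\ge2$, every unconditional basis satisfies (a), by averaging over signs. For $p\le2$, the Haar system satisfies (b), by (2.2) and biorthogonality. Thus (2.7) holds for the Haar system for all $1<p<\infty$. For $p\ge2$, both the real and the complex trigonometric systems satisfy (a), because
$$\Big\|\Big(\sum|a_ig_i|^2\Big)^{1/2}\Big\|_p\le\Big(\sum|a_i|^2\Big)^{1/2}\le C\|h\|_2\le C\|h\|_p .$$
For $1<p<2$, our results do not decide convergence for the real system $\{1,\cos kt,\sin kt\}$ or for a general unconditional basis.

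## References

[1] Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York, (1996), 15–50.

[2] C. Bargetz, E. Medjic, *On the rate of convergence of iterated Bregman projections and of the alternating algorithm*, arXiv:1905.00605.

[3] E. Blum, W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63** (1994), 123–145.

[4] P. A. Borodin, E. Kopecká, *Convergence of remote projections onto convex sets*, Pure Appl. Funct. Anal., **8** (2023).

[5] L. M. Bregman, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, USSR Comput. Math. Math. Phys., **7** (1967), 200–217.

[6] S. J. Dilworth, E. Odell, Th. Schlumprecht, A. Zsák, *On the convergence of greedy algorithms for initial segments of the Haar basis*, arXiv:0905.3036.

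[7] M. Ganichev, N. J. Kalton, *Convergence of the weak dual greedy algorithm in $L_p$-spaces*, J. Approx. Theory, **124** (2003), 89–95.

[8] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57** (2004), 35–61.

[9] L. K. Jones, *On a conjecture of Huber concerning the convergence of projection pursuit regression*, Ann. Statist., **15** (1987), 880–882.

[10] J. Lindenstrauss, L. Tzafriri, *Classical Banach Spaces II: Function Spaces*, Springer, Berlin, (1979).

[11] E. D. Livshits, *The convergence of the greedy algorithm with respect to the Haar system in the space $L_p(0,1)$*, Sb. Math., **201** (2010), 253–288.

[12] W. Takahashi, Y. Takeuchi, R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341** (2008), 276–286.

[13] W. Takahashi, K. Zembayashi, *Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces*, Nonlinear Anal., **70** (2009), 45–57.

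[14] V. N. Temlyakov, *Nonlinear methods of approximation*, Found. Comput. Math., **3** (2003), 33–107.

[15] V. N. Temlyakov, *Sparse approximation and recovery by greedy algorithms in Banach spaces*, arXiv:1303.6811.

[16] V. N. Temlyakov, *Brief introduction in greedy approximation*, arXiv:2502.13432.

[17] M. Zhang, S. Y. Cho, *A monotone projection algorithm for solving fixed points of nonlinear mappings and equilibrium problems*, J. Nonlinear Sci. Appl., **9** (2016), 1453–1462.
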